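\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}
\DontPrintSemicolon
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\TB}{\mathrm{TB}}
\newcommand{\Upd}{\textsc{Update}}

\title{Second-Order I/O Bounds for Cholesky Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number $Q^*(N,S)$ of reads and writes needed by the classical
in-place Cholesky factorization of an $N\times N$ matrix with a fast memory of
size $S$. Beaumont, Eyraud-Dubois, V\'erit\'e and Langou gave the lower bound
$N^3/(3\sqrt{2S})$. For fixed $S=r(r+1)/2$, their algorithm costs
$N^3/(3(r-1))+O(N^{5/2})$. They left the lower-order terms open.

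We determine the order of the second term in that setting. If $r$ exceeds an
absolute constant, $0\le S-r(r+1)/2\le r/8$, and $N$ is large enough in terms
of $r$, then
\[
  Q^*(N,S)=\frac{N^3}{3(r-1)}+\Theta\bigl(\sqrt S\,N^2\bigr),
\]
with absolute implied constants. Under the same assumptions, a budget of
$\omega N^2$ writes multiplies the optimal cost by $1+\Theta(\omega^{-2})$, for
$\omega$ between a large constant and a small multiple of $\sqrt S$.

For every large $S$ and every $N$ above a constant multiple of $\sqrt S$, we
also show that $Q^*(N,S)$ exceeds $N^3/(3\sqrt{2S})$ by
$\Omega(N^3/S+N^{7/3}/S^{1/6})$ and by $O(N^3/S+N^{5/2}/S^{1/4})$.
\end{abstract}

\section{Introduction}

The Cholesky factorization is the standard direct method for symmetric positive
definite systems. When the matrix does not fit in fast memory, the order of its
operations decides how much data has to move. We write $Q^*(N,S)$ for the least
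number of transfers over all orders, for a matrix of order $N$ and a fast memory
of $S$ words.

Beaumont, Eyraud-Dubois, V\'erit\'e and Langou~\cite{BEVL} showed how to exploit
symmetry in this problem. A memory of size $S=r(r+1)/2$ can hold the $\binom r2$
entries indexed by the pairs of a set of $r$ rows, called a \emph{triangle
block}, and $r$ entries of one column. Reading these $r$ entries then allows
$\binom r2$ updates. The bounds of~\cite{BEVL} are
\begin{equation}\label{eq:old}
  \frac{N^3}{3\sqrt{2S}}\;\le\;Q^*(N,S)\;\le\;\frac{N^3}{3(r-1)}+O_r(N^{5/2}).
\end{equation}
The upper bound is displayed there after the approximation
$r-1\simeq\sqrt{2S}$. We keep $r-1$, because the difference matters at our
precision. The conclusion of~\cite{BEVL} suggests improving the lower-order
terms.

The term $N^{5/2}$ comes from a compromise on the width of the panels. Narrow
panels require frequent reloads of the trailing matrix. Wide panels leave much
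of the work to triangular solves, which do not benefit from symmetry. We show
that most of this cost can be removed, and that the rest is forced by the
dependencies of the factorization.

Call $S$ \emph{nearly triangular of side $r$} if
$r(r+1)/2\le S\le r(r+1)/2+r/8$. These sizes have density $1/8$ and include
those assumed by the algorithm of~\cite{BEVL}. Throughout, $c$ and $C$ denote
positive absolute constants, which may change between statements. The constants
in $O$, $\Omega$ and $\Theta$ are absolute too, while those in $O_r$ may depend
on $r$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes
the model. Our contributions are the following.
\begin{itemize}
\item A lower bound that uses the dependencies (Section~\ref{sec:lower}). For
  $r\ge C$, $N\ge Cr$ and $S\le r(r+1)/2+r/8$,
  \[
    Q^*(N,S)\ge\frac{N^3}{3(r-1)}+cN^2\min\bigl\{r,(N/r)^{1/3}\bigr\}.
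  \]
\item An algorithm, Switching Triangle Cholesky, which replaces the term
  $O_r(N^{5/2})$ in~\eqref{eq:old} by $O(rN^2)+O_r(N)$, for all $r\ge4$ and
  $S\ge r(r+1)/2$ (Section~\ref{sec:stc}). Hence, for nearly triangular $S$ of
  side $r\ge C$ and for $N\ge N_0(r)$,
  \[
    Q^*(N,S)=\frac{N^3}{3(r-1)}+\Theta\bigl(\sqrt S\,N^2\bigr).
  \]
\item A tight trade-off between writes and total volume, for the same $S$ and
  $N$ (Corollary~\ref{cor:main}). With at most $\omega N^2$ writes, where
  $C\le\omega\le cr$, the optimal cost grows by a factor
  $1+\Theta(\omega^{-2})$. Attaining the optimal leading coefficient thus takes
  $\Theta(\sqrt S)$ writes per entry on average.
\item Bounds for all $S\ge C$ and all $N\ge C\sqrt S$
  (Corollary~\ref{cor:allS} and Theorem~\ref{thm:uniform}):
  \[
    c\left(\frac{N^3}{S}+\frac{N^{7/3}}{S^{1/6}}\right)
    \le Q^*(N,S)-\frac{N^3}{3\sqrt{2S}}
    \le C\left(\frac{N^3}{S}+\frac{N^{5/2}}{S^{1/4}}\right).
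  \]
  The two sides have the same order when $N\ge S^{3/2}$.
\end{itemize}
The threshold $N_0(r)$ given by our construction is very large. The new
algorithm serves to show that the lower bound is tight, and is not meant for
implementation.

\section{Related Works}\label{sec:related}

\subsection{Two-level sequential model}

Hong and Kung~\cite{HK} introduced the method of cutting an execution into
segments and bounding the work in each. Irony, Toledo and Tiskin~\cite{ITT}
combined it with the Loomis--Whitney inequality. Smith et al.~\cite{SLLG}
obtained the sharp constant for matrix multiplication, notably by optimizing the
length of the segments. Ballard et al.~\cite{BDHS} established the order
$N^3/\sqrt S$ for Cholesky.

B\'ereux's left-looking algorithm~\cite{Ber} has leading term $N^3/(3\sqrt S)$.
The triangle blocks of~\cite{BEVL} gain a factor $\sqrt2$ over it. Al Daas et
al.~\cite{ABGKRV} related partitions into triangle blocks to Steiner systems,
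and obtained sharp leading terms for the symmetric kernels SYRK, SYR2K and SYMM.
These kernels do not have the dependencies of a factorization. We know of no
published improvement of~\eqref{eq:old}.

Carson et al.~\cite{CDG} count writes separately from reads. They show that
left-looking Cholesky combines $O(N^2)$ writes with a number of reads of optimal
order. Our trade-off shows that this combination is incompatible with the
optimal constant.

\subsection{Parallel model}

Symmetry also reduces communication between processors. This is shown
in~\cite{SBC} for Cholesky and in~\cite{ABGKRV} for the three kernels above. The
present paper deals only with the sequential model.

\section{Assumptions and Methodology}\label{sec:model}

The computation acts in place on the entries $(i,j)$ with $1\le j\le i\le N$.
For $k<j\le i$, the \emph{update} $(i,j,k)$ is
$A_{ij}\leftarrow A_{ij}-A_{ik}A_{jk}$. After all its updates, the entry $(i,j)$
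is made \emph{final}, by a square root if $i=j$ and by a division by the final
$A_{jj}$ otherwise. The update $(i,j,k)$ requires $(i,k)$ and $(j,k)$ to be
final.

A \emph{schedule} performs each operation once, with its operands in fast
memory. It may apply the updates of an entry in any order. The fast memory
starts empty and holds at most $S$ entries. A modified entry must be written to
slow memory before it is discarded, and the fast memory is emptied at the end.
If a schedule performs $R$ reads and $W$ writes, its cost is $Q=R+W$.

We set $\rho=(r-1)/2$, and let $U=\binom N3$ be the number of updates with
$i>j$. Then $U/\rho=N^3/(3(r-1))-O(N^2)$.

\subsection{Lower bound methodology}

In the lower bound, ``entry'' and ``update'' refer only to the case $i>j$. Split
each stay of an entry in fast memory into the part before the entry is final and
the part after. Either part may be absent.

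\begin{definition}
A \emph{visit} is a non-final part of a stay during which the entry is updated
at least once. A \emph{copy} is a final part of a stay. An \emph{arrival} is the
beginning of a visit or of a copy. A \emph{change} is the beginning or the end
of a visit.
\end{definition}

We order these events one at a time. When an entry becomes final, its visit ends
before its copy begins. So at most $S$ visits and copies are in progress at any
moment.

Let $V$ be the number of visits and $X$ the number of arrivals. A stay contains
at most one visit, and in that case it contains a write. Every arrival comes
from a read or from an entry becoming final. Every entry with $j\ge2$ is
visited. Hence, for $N\ge6$,
\begin{equation}\label{eq:counts}
  N^2/4\le V\le W,\qquad X\le R+N^2/2.
\end{equation}

Our proof refines the segment method and the column-by-column count
of~\cite{BEVL}. We first show that a nearly optimal schedule has few visits and
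works mostly on almost complete triangle blocks. We then show that the
dependencies limit how well these two properties can hold together.

\subsection{Triangle blocks and square tiles}\label{sec:blocks}

For a set $B$ of indices, let $\TB(B)=\{(i,j)\in B^2:i>j\}$, as in~\cite{BEVL}.
For a set $E$ of entries and a set $K$ of columns, the routine $\Upd(E,K)$ first
loads $E$. For each $k\in K$ in turn, it reads $(i,k)$ for every index $i$
occurring in $E$, applies the updates from column $k$ to $E$, and discards the
column. It then writes $E$ back and discards it. If $E\subseteq\TB(B)$ and
$|B|\le r$, a memory of size $r(r+1)/2$ suffices.

For $r\ge4$, this memory also holds a square tile of side $b=\lfloor r/2\rfloor$
and $2b$ further entries. We use square tiles, in the manner of~\cite{Ber}, for
two minor tasks.
\begin{itemize}
\item[(T1)] Updating all entries within a set of $v$ indices, diagonal included,
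  costs $O(v^2/r+v)$ reads per column, plus one read and one write per entry.
\item[(T2)] Consider the entries in $v\ge r$ rows and $w$ consecutive columns.
  Suppose that they have received all updates from earlier columns, and that the
  diagonal block on these columns is among them or is already final. Completing
  the tiles from left to right, and from top to bottom, costs $O(bw)$ per tile.
  The total is $O(vw(1+w/r))$, and each entry is written once.
\end{itemize}

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $r\ge C$, $N\ge Cr$ and $S\le r(r+1)/2+r/8$. Every schedule satisfies
\begin{equation}\label{eq:lower}
  Q\ge\frac{N^3}{3(r-1)}+cN^2\min\bigl\{r,(N/r)^{1/3}\bigr\}.
\end{equation}
Every schedule with $W\le cN^2\min\{r,N/r\}$ also satisfies
\begin{equation}\label{eq:tradeoff}
  Q\ge\frac{N^3}{3(r-1)}+c\,\frac{N^7}{rW^2}-CN^2.
\end{equation}
\end{theorem}

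In the proof we fix a schedule and assume that $r$ and $N/r$ exceed large
absolute constants. Put $\sigma=9r/8$, so that $S\le\binom r2+\sigma$.

\subsection{Structure of nearly optimal schedules}

\subsubsection{Segments and passes}

Let $Y=\rho(2r-1)$ and $a_0=\lceil 5Y/4\rceil$. Cut the schedule into
\emph{segments}, closing a segment as soon as it contains both at least $a_0$
arrivals and at least $32r$ changes. The last segment may be incomplete. For a
segment, let
\begin{itemize}
\item $a$ be its number of arrivals and $y$ its number of changes;
\item $s$ be the number of visits that begin in it;
\item $p$ be the number of copies in progress at its start;
\item $e$ be the number of distinct entries that it updates.
\end{itemize}
Every segment has $a\le a_0$ or $y\le32r$. If $p_\tau$ copies are in progress at
some time $\tau$ of the segment, then
\begin{equation}\label{eq:e}
  e\le S-p+s\qquad\text{and}\qquad e\le S-p_\tau+y.
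\end{equation}
Indeed, each visit meeting the segment is in progress at its start or begins in
it. Likewise, each such visit is in progress at time $\tau$ or has a change in
the segment.

\begin{definition}
The \emph{pass} of column $k$ in a segment is the following simple graph. Its
vertices are the copies of entries of column $k$ that meet the segment. Each
update $(i,j,k)$ in the segment is an edge joining the two copies it uses. For a
pass with $v$ vertices and $u$ edges, put
\[
  m=\binom v2-u,\qquad \delta=\rho v-u,\qquad
  g=\max\Bigl\{0,\;u-\binom r2\Bigr\}.
\]
The pass is \emph{exceptional} if $\delta<g$. Its \emph{waste} is $z=m$ if
$r/2\le v\le2r$, and $z=u$ otherwise.
\end{definition}

The edges of a pass modify distinct entries, so $u\le e$ and $g\le\sigma+y$.
Since $\binom r2=\rho r$, we also have
\begin{equation}\label{eq:delta}
\begin{aligned}
  &g=0\ \text{ and }\ \delta=m+v(r-v)/2 &&\text{if } v\le r,\\
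  &\delta+g\ge\rho(v-r) &&\text{if } v>r.
\end{aligned}
\end{equation}
Thus $\delta\ge-g$ for every pass. An exceptional pass has $v>r$ and
\begin{equation}\label{eq:exc}
  2g>\rho(v-r)\ge\rho.
\end{equation}
For a segment, let $\Gamma$ be the sum of $g$ over its exceptional passes.

\begin{lemma}\label{lem:exc}
If $y\le32r$, then $\Gamma=O(r^{7/4})$. In every segment, $\Gamma=O(r(r+y))$.
\end{lemma}

\begin{proof}
If $a\le a_0$, the passes have at most $S+a_0=O(r^2)$ vertices in total. So
$O(r)$ of them are exceptional, and $\Gamma=O(r(r+y))$. It remains to prove the
first claim.

Let $y\le32r$, and suppose that some pass is exceptional. Then $e>\binom r2$,
and~\eqref{eq:e} gives $p_\tau=O(r)$ throughout the segment. Cut the segment
into $O(1)$ \emph{slices} with at most $r/16$ changes each. Call a copy
\emph{crossing} if it is in progress at a cut between two slices. There are
$O(r)$ crossing copies. We show that each exceptional pass contains at least
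$r^{1/4}$ of them. This suffices, because $g\le\sigma+y=O(r)$.

Suppose that an exceptional pass has fewer than $r^{1/4}$ crossing copies.
By~\eqref{eq:exc}, $v=r+O(1)$. Since $u>\binom r2$, it follows that $m=O(r)$.

Let $w$ be the largest number of its copies in progress together during the
segment, attained at time $\tau$. Order the copies by their beginning. The
$i$-th is adjacent to at most $w-1$ earlier ones, so
$m\ge\sum_{i=w+1}^v(i-w)$. Therefore $w\ge r-O(\sqrt r)$.

Let $I$ be the slice containing $\tau$. At least $w-r^{1/4}\ge r/2$ vertices meet
no slice other than $I$. A vertex that does not meet $I$ is adjacent to none of
them, so there are at most $2m/r=O(1)$ such vertices. Each endpoint of an edge
executed outside $I$ is crossing or does not meet $I$. Hence only $O(\sqrt r)$
edges are executed outside $I$.

An edge executed in $I$ uses a visit that is in progress at time $\tau$ or has a
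change in $I$. There are at most $S-w+r/16$ such edges. Altogether,
\[
  g\le\sigma-r+\frac r{16}+O(\sqrt r)=\frac{3r}{16}+O(\sqrt r)<\frac\rho2,
\]
which contradicts~\eqref{eq:exc}.
\end{proof}

\subsubsection{Bounding visits and waste}

Let $P$ be the sum of $p$ over all segments, and let $Z$ be the total waste of
all passes.

\begin{lemma}\label{lem:master}
There is an absolute constant $c_0$ such that
\[
  \Delta:=X+V-U/\rho+c_0r^2\;\ge\;V/2+P/4.
\]
\end{lemma}

\begin{proof}
Consider a segment with $H$ updates, and put $t=s-p$. Its passes have $a-t$
vertices in total.

Let $f(e)\ge0$ solve $f(2f+1)=e$. Each pass has
$u\le\min\{\binom v2,e\}\le vf(e)$, as one sees by comparing $v$ with $2f(e)+1$.
The function $f$ is concave, and at $e=\binom r2$ it has value $\rho$ and
derivative $1/(2r-1)$. By~\eqref{eq:e}, $e-\binom r2\le\sigma+t$. Hence
\begin{equation}\label{eq:tangent}
  H/\rho\le(a-t)\Bigl(1+\frac{\sigma+t}{Y}\Bigr).
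\end{equation}
We claim that, whenever $a\ge a_0$,
\begin{equation}\label{eq:segment}
  H/\rho\le a+t/4+4r.
\end{equation}

\emph{Case 1: $a=a_0$.} Write $a=5Y/4+\theta$ with $0\le\theta<1$. The right
side of~\eqref{eq:tangent} equals
\[
  a+\frac t4+\frac{\theta t-t^2}{Y}+\frac{(a-t)\sigma}{Y}.
\]
Here $\theta t\le t^2$ because $t$ is an integer, and $a-t\le a_0+S\le2Y$. This
gives~\eqref{eq:segment}.

\emph{Case 2: $a>a_0$ and $t\le-\sigma$.} Now $a-t\ge5Y/4$ and $\sigma+t\le0$.
So~\eqref{eq:tangent} gives
$H/\rho\le a-t+\frac54(\sigma+t)=a+t/4+5\sigma/4$.

\emph{Case 3: $a>a_0$ and $t>-\sigma$.} Now $y\le32r$, so $\Gamma\le\rho r$ by
Lemma~\ref{lem:exc}. Also $H=\rho(a-t)-\sum\delta\le\rho(a-t)+\Gamma$, where the
sum is over the passes of the segment. As $-t\le t/4+5\sigma/4$, we
obtain~\eqref{eq:segment} again.

Only the last segment can have $a<a_0$. In that case $a$ and $|t|$ are $O(r^2)$,
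and~\eqref{eq:tangent} gives~\eqref{eq:segment} with $O(r^2)$ in place of $4r$.
The schedule has $2V$ changes, hence at most $V/(16r)+1$ segments. Summing over
them yields $U/\rho\le X+(V-P)/4+V/4+O(r^2)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:waste}
$Z=O(r\Delta)$.
\end{lemma}

\begin{proof}
We first check that every pass has $z\le4\delta+5g$, using~\eqref{eq:delta}.
\begin{itemize}
\item If $v<r/2$, then $u\le\rho v/2$, so $z=u\le\delta$.
\item If $r/2\le v\le r$, then $z=m\le\delta$.
\item If $r<v\le2r$, then
  $z=\delta+v(v-r)/2\le\delta+3\rho(v-r)\le4\delta+3g$.
\item If $v>2r$, then $z=\rho v-\delta\le2\rho(v-r)-\delta\le\delta+2g$, and
  $\delta+g\ge0$.
\end{itemize}
So $z\le9\delta$ for a pass that is not exceptional. Since $\delta+g\ge0$, an
exceptional pass has $z\le9\delta+10g$.

The passes of the whole schedule have $X-V+P$ vertices. By
Lemma~\ref{lem:master},
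\[
  \sum\delta=\rho(X-V+P)-U\le\rho(\Delta+P)\le5\rho\Delta.
\]
By Lemma~\ref{lem:exc}, $\sum\Gamma=O(rV+r^2)=O(r\Delta)$. The result follows
from $Z\le9\sum\delta+10\sum\Gamma$.
\end{proof}

\subsection{The cost of the dependencies}

An update $(i,j,k)$ with $j$ close to $k$ can be executed only while the final
part of row $i$ ends close to column $k$. If visits are few, such updates are
therefore packed into few passes. Each of these passes then contains many rows
close to $k$. There are too few updates between two such rows to make all these
passes nearly complete graphs. The next lemma makes this precise.

\begin{lemma}\label{lem:dep}
There is an absolute constant $\gamma>0$ such that, if
$V\le\gamma N^2\min\{r,N/r\}$, then $Z=\Omega(N^7/V^2)$.
\end{lemma}

\begin{proof}
Let $\gamma\le1/16$, to be chosen below, and put
$d=\lfloor\gamma N^3/V\rfloor$. By the hypothesis and~\eqref{eq:counts},
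\[
  r\le d\le4\gamma N\le N/4.
\]
Call a copy of $(i,k)$ \emph{near} if $i\le k+d$, and \emph{far} otherwise. At
most $Nd^2/2$ updates use two near copies. Call an update \emph{mixed} if it
uses one near and one far copy, that is, if $k<j\le k+d<i$. The columns
$k\le N/2$ alone provide at least $N^2d/10$ mixed updates. We now bound their
number from above.

\emph{Step 1: discarding $O(Z)$ updates.}
Call a pass \emph{dense} if $r/2\le v\le2r$ and $m\le r^2/512$. Every other pass
has $u\le1024z$. A vertex of a dense pass is \emph{rich} if it has at most
$r/16$ non-neighbours. At most $32m/r\le r/16$ vertices of a dense pass are not
rich, and they are incident to at most $64m$ edges. So all but $O(Z)$ updates
join two rich vertices. Moreover, each rich vertex has at least
$r/2-1-r/8\ge r/4$ rich neighbours.

\emph{Step 2: counting active vertices.}
Call a vertex of a pass \emph{active} if it is rich, far, and incident to a
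mixed update. Let $A$ be the number of active vertices, summed over all passes.
We show that
\begin{equation}\label{eq:active}
  A=O(Vd/r).
\end{equation}

Group consecutive segments into \emph{epochs}, closing an epoch once at least
$r^2$ visits have begun in it. There are at most $V/r^2+1$ epochs. At most
$\max\{a_0,32r\}\le2r^2$ visits begin in one segment, so an epoch updates at
most $S+3r^2\le4r^2$ distinct entries. Call an index \emph{heavy} in the epoch
if it is the row or column index of at least $r/4$ of these entries. There are
at most $32r$ heavy indices, and the row of every rich vertex is heavy.

Fix an epoch and an entry $(i,k)$. At most $32r$ updates use both $(i,k)$ and an
entry of column $k$ in another heavy row. Each rich vertex that is a copy of
$(i,k)$ is incident to at least $r/4$ of these updates, and no update is counted
twice. So the passes of the epoch contain at most $128$ rich vertices that are
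copies of $(i,k)$.

Let $F(i)$ be the current number of final entries in row $i$. They form a prefix
of the row, because $(i,j)$ needs an update using $(i,k)$ for every $k<j$. When
a mixed update $(i,j,k)$ is executed, $(i,k)$ is final and $(i,j)$ is not.
At that moment,
\[
  k\le F(i)<j\le k+d.
\]
If $F(i)$ increases by $\phi_i$ during the epoch, the active vertices of row $i$
in this epoch therefore lie in at most $d+\phi_i$ columns. The sum of the
$\phi_i$ over all rows and epochs is at most $N^2/2$. Hence
\[
  A\le128\Bigl(\bigl(V/r^2+1\bigr)\,32rd+N^2/2\Bigr).
\]
Since $V\ge N^2/4\ge r^2$ and $d\ge r$, this proves~\eqref{eq:active}.

\emph{Step 3: counting near pairs.}
Let a dense pass $\pi$ have $A_\pi\le2r$ active vertices and $n_\pi$ near
vertices. A pair of near vertices is either a non-edge or an update using two
near copies. Thus
\[
  \sum_\pi\binom{n_\pi}{2}\le Z+Nd^2/2.
\]
The number of mixed updates between rich vertices is at most
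$\sum_\pi A_\pi n_\pi$. By the Cauchy--Schwarz inequality,
\[
  \sum_\pi A_\pi n_\pi
  \le A+\Bigl(A\sum_\pi A_\pi\max\{n_\pi-1,0\}^2\Bigr)^{1/2}
  \le A+\sqrt{4rA\,(Z+Nd^2/2)}.
\]

The three steps give an absolute constant $C_1$, independent of $\gamma$, with
\[
  N^2d\le C_1\Bigl(Z+Vd/r+\sqrt{Vd\,(Z+Nd^2)}\Bigr).
\]
Suppose that $Z\le Nd^2$. We have $d\le4\gamma N$, $V\le\gamma rN^2$ and
$Vd\le\gamma N^3$, so the right side is at most
$C_1(5\gamma+\sqrt{2\gamma})N^2d$. This is impossible when $\gamma$ is small
enough. Hence $Z>Nd^2\ge\gamma^2N^7/(4V^2)$.
\end{proof}

\subsection{Final result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By~\eqref{eq:counts} and the definition of $\Delta$,
\begin{equation}\label{eq:QDelta}
  Q\ge\frac{N^3}{3(r-1)}+\Delta-O(N^2).
\end{equation}
If $V\le\gamma N^2\min\{r,N/r\}$, Lemmas~\ref{lem:waste} and~\ref{lem:dep} give
$\Delta=\Omega(N^7/(rV^2))$. As $V\le W$, this proves~\eqref{eq:tradeoff}. As
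$V\le2\Delta$, it also gives $\Delta^3=\Omega(N^7/r)$.

If instead $V>\gamma N^2\min\{r,N/r\}$, we use $\Delta\ge V/2$. In both cases
$\Delta=\Omega(N^2\min\{r,(N/r)^{1/3}\})$. When $r$ and $N/r$ are large enough,
this absorbs the last term of~\eqref{eq:QDelta}, and~\eqref{eq:lower} follows.
\end{proof}

\begin{corollary}\label{cor:allS}
For all $S\ge C$ and $N\ge C\sqrt S$,
\[
  Q^*(N,S)\ge\frac{N^3}{3\sqrt{2S}}
  +c\left(\frac{N^3}{S}+\frac{N^{7/3}}{S^{1/6}}\right).
\]
\end{corollary}

\begin{proof}
Apply~\eqref{eq:lower} with the least $r$ such that $S\le r(r+1)/2$. Then
$(r-3/4)^2\le r(r-1)<2S$, so $r-1<\sqrt{2S}-1/4$. The first term
of~\eqref{eq:lower} is therefore $N^3/(3\sqrt{2S})+\Omega(N^3/S)$. If
$N\le r^4$, the second term is $\Omega(N^{7/3}/S^{1/6})$. If $N>r^4$, then
$N^{7/3}/S^{1/6}=O(N^3/S)$.
\end{proof}

\section{Communication-Optimal Algorithms}

In this section $r\ge4$ and $S\ge r(r+1)/2$. We also fix an integer $h$ with
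$1\le h\le r/2$. The choice $h=1$ gives the best total volume, and larger values
save writes.

Our plan is to merge the triangular solve of a panel with the update of the
trailing matrix. A block will consist of $r-h$ trailing rows and $h$ rows of the
panel. The panel rows stop being useful once the factorization reaches them, and
continuing with $r-h$ rows would underuse the memory. At that point we regroup
the same trailing entries into blocks of $r$ rows. This requires sets of entries
that can be partitioned into triangle blocks of two different sizes.

\subsection{Partitioning the trailing matrix}

\begin{definition}
A \emph{round} on a set $T$ consists of a family of $r$-subsets of $T$, the
\emph{large blocks}, and a family of $(r-h)$-subsets, the \emph{small blocks},
with two properties.
\begin{enumerate}
\item The two families cover the same pairs of elements, and each family covers
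  each of these pairs once.
\item The small blocks are coloured with $2r-2$ colours, and the blocks of each
  colour partition $T$.
\end{enumerate}
\end{definition}

\subsubsection{Two clique partitions of one graph}

We start from the two classical families of cliques in a Johnson
graph~\cite{BCN}.

\begin{lemma}\label{lem:gadget}
For arbitrarily large $\ell$, there are a graph $G$ and a map
$\varphi:V(G)\to\{1,\dots,\ell\}$ with the following properties.
\begin{enumerate}
\item The edges of $G$ are partitioned into large cliques of size $r$, and also
  into small cliques of size $r-h$.
\item The small cliques are coloured with $2r-2$ colours. For each colour and
  each $a\in\{1,\dots,\ell\}$, there is exactly one pair $(x,B)$ such that
  $\varphi(x)=a$ and $B$ is a small clique of that colour containing $x$.
\item Adjacent vertices have different images under $\varphi$.
\end{enumerate}
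\end{lemma}

\begin{proof}
Consider the Johnson graph on the subsets of size $r-h-1$ of
$\{1,\dots,2r-h-2\}$, in which two subsets are adjacent if their union has size
$r-h$. The vertices containing a given set of size $r-h-2$ form a clique of size
$r$. The vertices contained in a given set of size $r-h$ form a clique of size
$r-h$. An edge $xx'$ lies in exactly one clique of each kind, given by $x\cap x'$
and by $x\cup x'$.

Colour a small clique by the sum of its defining set modulo $2r-2$. A vertex $x$
lies in $r-1$ small cliques, one for each element outside $x$, and their colours
are distinct. Call this set of $r-1$ colours the \emph{palette} of $x$.

Let $G$ be a disjoint union of recoloured copies of this graph, with the same
positive number of copies for each permutation of the colours. This number can
be as large as we wish. Every set of $r-1$ colours is then the palette of
equally many vertices. So we can split $V(G)$ into pairs with complementary
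palettes. Number the pairs from $1$ to $\ell$, and let $\varphi(x)$ be the
number of the pair containing $x$. This gives the second property. Adjacent
vertices share a colour, which gives the third.
\end{proof}

\subsubsection{Constructing the rounds}

We use two theorems of Wilson.
\begin{itemize}
\item[(W1)] For fixed $r$ and all large $v\equiv1\pmod{r(r-1)}$, there is a
  Steiner system with block size $r$ on $v$ points, that is, a family of
  $r$-subsets covering each pair once~\cite{W75}.
\item[(W2)] Fix $\lambda$ and $n$, and let $q\equiv1\pmod\lambda$ be a large
  enough prime. Let $C_0$ be the subgroup of index $\lambda$ in $\mathbb F_q^*$.
  For any choice of cosets $C_{ij}$ of $C_0$, $1\le i<j\le n$, there are
  $\alpha_1,\dots,\alpha_n\in\mathbb F_q$ with $\alpha_j-\alpha_i\in C_{ij}$ for
  all $i<j$~\cite{W72}.
\end{itemize}
The next proof is an application of Wilson's cyclotomic method.

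\begin{lemma}\label{lem:rounds}
There are integers $\ell$ and $\lambda$, depending only on $r$ and $h$, such
that the following holds for every large enough prime $q\equiv1\pmod\lambda$.
The pairs of a set $T$ of size $L=\ell q$ can be partitioned among
\begin{itemize}
\item at least $L/(8r(r-1))$ rounds, and
\item a family of \emph{residual blocks} $B$ of size at most $r$, with
  \begin{equation}\label{eq:residual}
    \sum_B|B|\le\frac1\rho\sum_B\binom{|B|}2+2rL.
  \end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Take $G$ and $\varphi$ from Lemma~\ref{lem:gadget}, with $\ell$ above the
threshold of (W1). Let $T=\{1,\dots,\ell\}\times\mathbb F_q$ and
$\lambda=2|E(G)|(\ell-2)!$.

Fix $a<b$ in $\{1,\dots,\ell\}$. Exactly $\lambda$ pairs $(\pi,xx')$, where $\pi$
is a permutation of $\{1,\dots,\ell\}$ and $xx'$ is an edge of $G$, satisfy
$\{\pi\varphi(x),\pi\varphi(x')\}=\{a,b\}$. Assign the $\lambda$ cosets of $C_0$
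bijectively to these pairs, and do so for all $a<b$.

For each $\pi$, order the vertices of $G$ by $\pi\varphi$ and apply (W2). We get
a map $\alpha_\pi:V(G)\to\mathbb F_q$ such that
$\alpha_\pi(x')-\alpha_\pi(x)$ lies in the assigned coset for every edge $xx'$
with $\pi\varphi(x)<\pi\varphi(x')$. For $\mu\in C_0$ and $t\in\mathbb F_q$, map
$G$ to $T$ by
\[
  x\longmapsto\bigl(\pi\varphi(x),\;\mu\,\alpha_\pi(x)+t\bigr).
\]
This map is injective on every clique.

Consider a pair $\{(a,\xi),(b,\xi')\}$ with $a<b$ and $\xi\ne\xi'$. It is the
image of exactly one edge under exactly one of these maps. Indeed, the coset of
$\xi'-\xi$ determines $\pi$ and the edge, the value of $\xi'-\xi$ then determines
$\mu$, and $\xi$ determines $t$.

For fixed $(\pi,\mu)$, take the images of the large and small cliques over all
$t$. They form a round: by the second property in Lemma~\ref{lem:gadget}, each
point of $T$ lies in exactly one small block of each colour. A round covers
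$2(r-1)(r-h-1)$ pairs at each point, so the number of rounds is
\[
  \frac{(\ell-1)(q-1)}{2(r-1)(r-h-1)}\ge\frac{L}{8r(r-1)}.
\]

The uncovered pairs are those inside the sets $\{a\}\times\mathbb F_q$ and
$\{1,\dots,\ell\}\times\{\xi\}$. For such a set, of size $v$, use (W1) to take a
Steiner system on $v'$ points with $v\le v'<v+r(r-1)$, and delete $v'-v$ points.
The remaining blocks cover each pair of the set once. Their sizes sum to
$v(v'-1)/(r-1)\le\binom v2/\rho+rv$. Each point of $T$ lies in two of these
sets, which gives~\eqref{eq:residual}.
\end{proof}

\subsection{STC: Switching Triangle Cholesky}\label{sec:stc}

\subsubsection{Algorithm description}

By the prime number theorem for arithmetic progressions, there is $N_1(r)$ with
the following property. For every $N\ge N_1(r)$, we can write $N=D+L$, where
$L=\ell q$ is as in Lemma~\ref{lem:rounds} and
\begin{equation}\label{eq:D}
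  \frac{hN}{16r}\le D\le\frac{hN}{8r}.
\end{equation}
The \emph{panel} is $K=\{1,\dots,D\}$, and the trailing set is
$T=\{D+1,\dots,N\}$.

Divide $K$ into consecutive intervals $J_1,\dots,J_t$. All have size $2(r-1)h$,
except that $J_1$ may be shorter. Since $D\le hL/(4r)$,
Lemma~\ref{lem:rounds} provides at least $t$ rounds on $T$, which we number
arbitrarily. For $a\ge2$, divide $J_a$ into $2r-2$ sets $J_{a,\chi}$ of size
$h$, one for each colour $\chi$. Let $K_a=J_1\cup\dots\cup J_{a-1}$ for
$2\le a\le t$, and let $K_a=\emptyset$ for every other round $a$. Round $a$ uses
its small blocks for the columns in $K_a$, and its large blocks for the other
columns of the panel.

\begin{algorithm}[ht]
\caption{Switching Triangle Cholesky (STC) on a matrix of order $N$}
\label{alg:stc}
\lIf{$N<N_1(r)$}{factor the matrix one operation at a time and return}
Apply STC to the diagonal block on $K$\;
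\For{$a=1$ \KwTo $t$}{
  \If{$a\ge2$}{
    \ForEach{small block $B$ of round $a$, of colour $\chi$}{
      $\Upd\bigl(\TB(B)\cup(B\times J_{a,\chi}),\,K_a\bigr)$\;
    }
  }
  Make the entries of $T\times J_a$ final, using (T2)\;
}
\lForEach{round $a$ and large block $B$ of that round}
  {$\Upd(\TB(B),\,K\setminus K_a)$}
\lForEach{residual block $B$}{$\Upd(\TB(B),\,K)$}
\lForEach{$i\in T$}{$\Upd(\{(i,i)\},\,K)$}
Apply STC to the diagonal block on $T$\;
\end{algorithm}

Let us check that Algorithm~\ref{alg:stc} is a valid schedule. Every call to
$\Upd$ involves at most $r$ indices, so it fits in memory. At the start of
iteration $a$, the columns in $K_a$ are entirely final, so the operands of the
small blocks are available. The small blocks of each colour partition $T$. Hence
each entry of $T\times J_a$ receives every update from $K_a$ exactly once, and
(T2) applies.

An off-diagonal entry of the trailing matrix belongs either to one residual
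block or to one round $a$. In the first case it receives all columns of $K$ in
that block. In the second case it receives the columns of $K_a$ in its small
block and the others in its large block. The trailing matrix is therefore fully
updated before the last recursive call.

\subsubsection{Communication cost analysis}

Put
\[
  \rho_h=\frac1r\left(\binom r2-\binom h2\right)
        =\rho\left(1-\frac{h(h-1)}{r(r-1)}\right).
\]
We charge $1/\rho_h$ transfers to each off-diagonal update. Consider one call
with $N\ge N_1(r)$, without its recursive calls, and count the transfers that
this charge does not cover.
\begin{itemize}
\item For each column, a large block, or a small block with its $h$ panel rows,
  reads $r$ entries and performs at least $r\rho_h$ updates. These reads are
  covered.
\item By~\eqref{eq:residual}, the column reads of the residual blocks are
  covered except for at most $2rLD$.
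\item The diagonal updates read $LD$ panel entries.
\item The calls to $\Upd$ load and write each trailing entry at most twice, and
  each entry of $T\times K$ at most once. This costs $O(L^2)$.
\item Since $|J_a|\le2rh$, the uses of (T2) cost $O(hLD)$ in total, of which
  $LD$ are writes.
\end{itemize}
By~\eqref{eq:D}, $L^2\le16(r/h)LD$. So the call has $O(rLD)$ uncovered transfers
and $O(rLD/h)$ writes.

The product $LD$ counts the pairs of indices that the call separates. A pair is
separated at most once in the recursion, so these products sum to at most
$N^2/2$. The base cases have orders below $N_1(r)$, and these orders sum to $N$.
Their total cost is $O_r(N)$. We have proved the following.

\begin{theorem}\label{thm:upper}
Let $r\ge4$, $S\ge r(r+1)/2$ and $1\le h\le r/2$. Algorithm STC satisfies
\[
  Q\le\left(1-\frac{h(h-1)}{r(r-1)}\right)^{-1}\frac{N^3}{3(r-1)}
      +O(rN^2)+O_r(N)
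\]
and $W=O(rN^2/h)+O_r(N)$.
\end{theorem}

Together with the lower bounds, this gives our main result.

\begin{corollary}\label{cor:main}
Let $S$ be nearly triangular of side $r\ge C$, and let $N\ge N_0(r)$. Then
\[
  Q^*(N,S)=\frac{N^3}{3(r-1)}+\Theta\bigl(\sqrt S\,N^2\bigr).
\]
Moreover, for $C\le\omega\le cr$, the least cost of a schedule with at most
$\omega N^2$ writes is
\[
  \bigl(1+\Theta(\omega^{-2})\bigr)\frac{N^3}{3(r-1)}.
\]
\end{corollary}

\begin{proof}
The first statement follows from~\eqref{eq:lower} with $N\ge r^4$ and from
Theorem~\ref{thm:upper} with $h=1$.

For the second, take $N_0(r)$ so large that the terms $O(rN^2)+O_r(N)$ are
negligible compared with $N^3/r^3$. The lower bound is then~\eqref{eq:tradeoff}.
For large $N$, STC performs at most $C_2rN^2/h$ writes, where $C_2\ge1$ is
absolute. Choose $h=\lceil C_2r/\omega\rceil$. If $4C_2\le\omega\le r$, then
$h\le2C_2r/\omega\le r/2$, and Theorem~\ref{thm:upper} gives the upper bound.
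\end{proof}

\subsection{Matrices of moderate size}

For smaller matrices we use the right-looking scheme and the tiled cyclic blocks
of~\cite{BEVL}, and change only the widths of the panels and the sizes of the
tiles. For a prime $q$, let $q^+$ be the next prime. We need the estimate
$\sum_{q\le x}(q^+-q)^2=O(x^{3/2})$. It follows from Peck's bound
$O_\varepsilon(x^{5/4+\varepsilon})$ for this sum; see~\cite{May}.

Let $N\ge r$ and $n=N/r$. When the current trailing matrix has order $N'$, let
$q$ be the largest prime not exceeding $N'/r-\sqrt n$. Take a panel of width
$D=N'-L$, where $L=rq$. If there is no such prime, the panel consists of all
remaining columns.

There are at most $\sqrt n+1$ panels, and their primes are distinct. Their
widths satisfy $D\le r(\sqrt n+q^+-q)$, or $D\le r(\sqrt n+2)$ for the last
one. Hence $\sum D^2=O(r^2n^{3/2})$, and factoring all panels with (T2) costs
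$\sum O(ND(1+D/r))=O(N^2\sqrt n)$.

To update a trailing matrix of order $L=rq$, let $\kappa=\min\{r,q\}$ and write
$r=b_1+\dots+b_\kappa$ with integers $1\le b_a\le2r/\kappa$. Divide the rows into
$\kappa$ groups, where group $a$ consists of $q$ sets of $b_a$ rows, indexed by
$\mathbb F_q$. For $(\alpha,\beta)\in\mathbb F_q^2$, form a block of $r$ rows by
taking the set $\alpha+\beta a$ from each group $a$.

Two rows in different groups lie in exactly one block, and we update their entry
there. This takes $q^2r=L^2/r$ reads per column. The entries inside the groups
are updated with (T1), which takes $O(L^2/(r\kappa)+L)=O(L^2/r^2+L)$ reads per
column. Loading and writing the trailing matrix costs $O(N^2)$ per panel. Since
$\sum DL^2\le N^3/3$, the total is at most
\[
  \frac{N^3}{3r}+O\Bigl(\frac{N^3}{r^2}+N^2\sqrt n\Bigr).
\]
The largest $r$ with $r(r+1)/2\le S$ satisfies $r>\sqrt{2S}-2$, and this choice
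gives the following bound.

\begin{theorem}\label{thm:uniform}
For all $S\ge10$ and $N\ge\sqrt{2S}$,
\[
  Q^*(N,S)\le\frac{N^3}{3\sqrt{2S}}
  +O\left(\frac{N^3}{S}+\frac{N^{5/2}}{S^{1/4}}\right).
\]
\end{theorem}

\section{Conclusion}

For a large, nearly triangular memory and a large enough matrix, the second term
in the I/O complexity of the Cholesky factorization has order $\sqrt S\,N^2$. In
the same setting, the full benefit of symmetry requires $\Theta(\sqrt S)$ writes
per entry on average. The kernel SYRK behaves differently: when a Steiner system
with block size $r$ exists on $N$ points, an $N\times N$ instance can be
computed with $N^3/(r-1)+O(N^2)$ transfers and one write per entry.

Three questions remain open. The first is the order of the second term, for
fixed $S$, when $S$ is not nearly triangular. The second is whether $N_0(r)$ can
be taken polynomial in $r$. The third concerns $N<S^{3/2}$, where a gap remains
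between the terms $N^{7/3}/S^{1/6}$ and $N^{5/2}/S^{1/4}$ of our bounds.

\begin{thebibliography}{99}

\bibitem{ABGKRV}
H.~Al Daas, G.~Ballard, L.~Grigori, S.~Kumar, K.~Rouse and M.~V\'erit\'e.
Communication lower bounds and optimal algorithms for symmetric matrix
computations. arXiv:2409.11304, 2024.

\bibitem{BDHS}
G.~Ballard, J.~Demmel, O.~Holtz and O.~Schwartz.
Communication-optimal parallel and sequential Cholesky decomposition.
\emph{SIAM J. Sci. Comput.} 32(6):3495--3523, 2010.

\bibitem{SBC}
O.~Beaumont, P.~Duchon, L.~Eyraud-Dubois, J.~Langou and M.~V\'erit\'e.
Symmetric block-cyclic distribution: fewer communications leads to faster dense
Cholesky factorization. In \emph{SC}, 2022.

\bibitem{BEVL}
O.~Beaumont, L.~Eyraud-Dubois, M.~V\'erit\'e and J.~Langou.
I/O-optimal algorithms for symmetric linear algebra kernels.
In \emph{SPAA}, 2022. arXiv:2202.10217.

\bibitem{Ber}
N.~B\'ereux.
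Out-of-core implementations of Cholesky factorization: loop-based versus
recursive algorithms. \emph{SIAM J. Matrix Anal. Appl.} 30(4):1302--1319, 2009.

\bibitem{BCN}
A.~E. Brouwer, A.~M. Cohen and A.~Neumaier.
\emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{CDG}
E.~Carson, J.~Demmel, L.~Grigori, N.~Knight, P.~Koanantakool, O.~Schwartz and
H.~V. Simhadri. Write-avoiding algorithms. In \emph{IPDPS}, 2016.

\bibitem{HK}
J.-W. Hong and H.~T. Kung.
I/O complexity: the red-blue pebble game. In \emph{STOC}, pages 326--333, 1981.

\bibitem{ITT}
D.~Irony, S.~Toledo and A.~Tiskin.
Communication lower bounds for distributed-memory matrix multiplication.
\emph{J. Parallel Distrib. Comput.} 64(9):1017--1026, 2004.

\bibitem{May}
J.~Maynard. On the difference between consecutive primes.
arXiv:1201.1787, 2012.

\bibitem{SLLG}
T.~M. Smith, B.~Lowery, J.~Langou and R.~A. van de Geijn.
A tight I/O lower bound for matrix multiplication. arXiv:1702.02017, 2017.

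\bibitem{W72}
R.~M. Wilson.
Cyclotomy and difference families in elementary abelian groups.
\emph{J. Number Theory} 4:17--47, 1972.

\bibitem{W75}
R.~M. Wilson.
An existence theory for pairwise balanced designs, III: proof of the existence
conjectures. \emph{J. Combin. Theory Ser. A} 18:71--79, 1975.

\end{thebibliography}
\end{document}
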